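\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}[section]
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{A necessary and sufficient maximum principle for relaxed control of
scalar linear SDEs with controlled volatility and measurable terminal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider measure-valued control of a scalar linear stochastic
differential equation with random, possibly unbounded coefficients that satisfy
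moment and growth conditions. The costs are bounded, the running cost is
Lipschitz in the state, and the terminal cost is only measurable. Assuming that
the control can always change the volatility by a definite amount, we prove a
maximum principle of Peng's form that is necessary and sufficient for global
optimality. The adjoint processes are tied to the cost by a second order lower
bound on the value function along the trajectory. A limit condition at the
horizon is added if the terminal cost is not lower semicontinuous. Convexity,
ellipticity and Markov structure are not assumed. Under Slater's condition the
result extends to constraints such as a bound on the probability of shortfall.
We apply it to bond portfolios.

\bigskip
\textbf{Keywords.} Relaxed control, maximum principle, discontinuous cost,
coupling, chance constraint, bond portfolio.

\medskip
\textbf{AMS subject classification.} 93E20, 49K45, 60H30, 91G10.
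\end{abstract}

\section{Introduction}

This paper asks how regular the terminal cost has to be for a stochastic maximum
principle to hold when the control enters the noise. The question arises in the
bond portfolio problem of Andersson and Djehiche \cite{AD}. An investor spreads
her wealth over the times to maturity $u\in U$ according to a probability
measure $\mu_t$. With the notation $f(\mu)=\int_Uf(u)\mu(du)$, her wealth obeys
\[
dx_t=x_t\big(r^0_t-v_t(\mu_t)\cdot\Theta_t\big)dt+x_tv_t(\mu_t)\,dB_t ,
\]
where $r^0$ is the short rate, $v$ the bond volatility and $\Theta$ the market
price of risk. Natural criteria, such as the probability of falling short of a
random liability, are discontinuous in $x_T$. One cannot count on the noise to
smooth them. The investor can switch the noise off by holding the maturing bond,
and the same noise drives the coefficients and the liability.

We therefore study the problem of minimizing
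\[
J(\mu)=\E\Big(\int_0^Th(t,x_t,\mu_t)dt+g(x_T)\Big)
\]
for a scalar linear SDE with random coefficients, where $g$ is a bounded random
function that need not be continuous.

\medskip
For twice differentiable data, the maximum principle with controlled diffusion
is due to Peng \cite{Peng}. Cadenillas and Karatzas \cite{CK} treat linear
equations with random coefficients and convex costs. Theorem 4.1 of \cite{AD}
gives a necessary condition for the present model when $g$ and $h$ have two
bounded Lipschitz derivatives. For uncontrolled diffusion coefficients, Bahlali
et al.\ \cite{BDM} allow Lipschitz dynamics, and Menoukeu-Pamen and Tangpi
\cite{MT} allow a measurable drift, with additive noise and $C^1$ costs. De Feo
\cite{dF} proves verification theorems for measurable data in the uniformly
elliptic Markov case. For smooth Markov problems, Peng's adjoint processes give
a second order \emph{upper} bound on the value function, see Yong and Zhou
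\cite[Chapter 5]{YZ}. In deterministic control, the link between the adjoint and
a nonsmooth value function is due to Clarke and Vinter \cite{CV}, and Cannarsa
and Frankowska \cite{CF} use such a link to characterize optimal trajectories.
We know of no earlier maximum principle that covers measurable terminal costs
with controlled, possibly degenerate noise.

\medskip
Our main result is Theorem \ref{main}. Its key hypothesis, (V) below, bounds
from below the \emph{diameter} of the set of available volatilities. A
trajectory can then be steered onto any nearby one with high probability, and
this makes the value function locally Lipschitz before time $T$ for every
bounded measurable $g$. We show that each optimal control has adjoint processes
that satisfy Peng's maximum condition and give a second order \emph{lower} bound
on the value function. Conversely, these properties imply global optimality,
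given a limit condition at $T$ that is automatic for lower semicontinuous $g$.
For Lipschitz $g$ the necessary conditions hold without (V), and for smooth
costs they yield the conclusion of \cite[Theorem 4.1]{AD}. Without (V) they can
fail for H\"older $g$ of any exponent below one, even if the noise is
nondegenerate. Theorem \ref{constr} extends the characterization to constrained
problems. Throughout, the costs are bounded and $h$ is Lipschitz in $x$. We do
not address existence of optimal controls.

The method differs from that of \cite{AD}. We do not approximate by strict
controls, because with controlled volatility the state of this model need not be
continuous under chattering, see Bahlali et al.\ \cite{BMM}.

\medskip
Section 2 states the assumptions. Section 3 contains the coupling and the
regularity of the value function. The maximum principle is given in Section 4
and applied to bond portfolios in Section 5. The longer proofs are deferred to
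Section 6.

\section{Formulation of the problem}

Fix a filtered space $(\Omega,\F,\F_t,\P)$ satisfying the usual conditions and a
$d$-dimensional $\F_t$-Brownian motion $B$. The filtration may be larger than
that of $B$. Let $U$ be a compact metric space. A \emph{control} is a
progressively measurable process $\mu$ with values in the set $\mathcal P(U)$ of
probability measures on $U$. Its state solves
\begin{equation}\label{state}
dx_t=b(t,x_t,\mu_t)dt+\sigma(t,x_t,\mu_t)dB_t
\end{equation}
with a given $x_0\in\R$, where
\[
b(t,x,u)=\upsilon_t(u)+\phi_t(u)x,\qquad \sigma(t,x,u)=\chi_t(u)+\psi_t(u)x .
\]
The processes $\upsilon,\phi$ are real and $\chi,\psi$ are $\R^d$-valued. All
four are progressively measurable and continuous in $u$. A control is
\emph{optimal} if it minimizes $J$ among all controls on this space.

Write $f^*_t=\max_u|f_t(u)|$, and let $L^{\infty-}$ be the class of random
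variables with finite moments of all orders. We always assume the following.
\begin{itemize}
\item[(A.1)] $\psi$ is bounded, and $\int_0^T(\upsilon_t^*+(\chi_t^*)^2)dt$ and
$\exp\int_0^T\phi^*_tdt$ belong to $L^{\infty-}$.
\item[(A.2)] $h(t,x,u,\omega)$ is bounded, progressively measurable, continuous
in $u$, and Lipschitz in $x$ with a deterministic constant. The function
$g(x,\omega)$ is bounded and $\mathcal B(\R)\otimes\F_T$-measurable.
\end{itemize}
In \cite{AD} the moment conditions are written for each fixed $u$. We impose
them on the maxima $f^*$, to have estimates for arbitrary controls. We also
assume one of the next two conditions.
\begin{itemize}
\item[(V)] There is a process $\Lambda\ge1$, with $\Lambda_0$ constant and
$d\Lambda_t=\Lambda_t(\alpha_tdt+\alpha_t'dB_t)$ for bounded progressively
measurable $\alpha,\alpha'$, such that
$\upsilon^*+\phi^*+\chi^*+\psi^*\le\Lambda$ and
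\[
\max_{u,u'\in U}|\sigma(t,x,u)-\sigma(t,x,u')|\ge\rho(x)/\Lambda_t,
\qquad t\le T,\ x\in I.
\]
Here either $I=\R$ and $\rho\equiv1$, or (the \emph{homogeneous case})
$\upsilon=\chi=0$, $x_0>0$, $I=(0,\infty)$ and $\rho(x)=x\wedge1$.
\item[(L)] $g$ is Lipschitz in $x$ with a deterministic constant. In this case
we put $I=\R$ and $\rho\equiv1$.
\end{itemize}
Condition (V) does not involve $g$, and it allows $\sigma$ to vanish for some
actions. States that start in $I$ stay in $I$.

For a control $\mu$ let
\[
\Phi_t=\exp\Big(\int_0^t\big(\phi_s(\mu_s)-\tfrac12|\psi_s(\mu_s)|^2\big)ds
+\int_0^t\psi_s(\mu_s)dB_s\Big).
\]
Then $X_t(y)=x_t+\Phi_ty$ solves \eqref{state} with initial value $x_0+y$. By
(A.1) and variation of constants, $\sup_t(|x_t|+\Phi_t+\Phi_t^{-1})$ is bounded
in every $L^k$, $k<\infty$, uniformly in $\mu$.

\section{Regularity of the value function}

Put $n(x)=\big((1+|x|)/\rho(x)\big)^3$. Coupling is a classical route to
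Lipschitz estimates for elliptic diffusions, see Lindvall and Rogers \cite{LR}
and Porretta and Priola \cite{PP}. There one changes the driving noise of the
second trajectory. We must keep the noise, since the data depend on it, so we
change the control instead.

\begin{lem}\label{couple}
Assume \textnormal{(V)}. Let $t<T$, let $\xi,\xi'$ be $I$-valued and
$\F_t$-measurable, and let $x$ be the state started from $(t,\xi)$ under a
control $\mu$. There are a stopping time $\tau\in[t,T]$ and a control $\mu'$,
equal to $\mu$ after $\tau$, whose state $x'$ started from $(t,\xi')$ satisfies
\[
\P(x'_\tau\ne x_\tau\mid\F_t)+\E(\tau-t\mid\F_t)
\le\frac{K\Lambda_t^3\,n(\xi)}{T-t}\,|\xi-\xi'| .
\]
The constant $K$ depends only on $T$ and the bounds on $\alpha,\alpha'$.
\end{lem}

Let $J(t,\xi;\mu)=\E\big(\int_t^Th(s,x_s,\mu_s)ds+g(x_T)\mid\F_t\big)$, where
$x$ starts from $(t,\xi)$.

\begin{lem}\label{value}
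Assume \textnormal{(V)} or \textnormal{(L)}. There is a progressively measurable
field $V(t,x)$, $x\in I$, with $V(T,\cdot)=g$, such that
$V(t,\xi)=\operatorname{ess\,inf}_\mu J(t,\xi;\mu)$ for every $t$ and every
$I$-valued $\F_t$-measurable $\xi$. It has the following properties.
\begin{itemize}
\item[(i)] For $t<T$ and $x,x'\in I$,
\begin{equation}\label{lip}
|V(t,x)-V(t,x')|\le L_t\,n(x)|x-x'|,
\end{equation}
where $\sup_{t\le S}L_t\in L^{\infty-}$ for every $S<T$. Under \textnormal{(L)}
this extends to $t=S=T$.
\item[(ii)] For any control, and any state started in $I$ at a time $s$, the
process $V(t,x_t)+\int_s^th(r,x_r,\mu_r)dr$ is a bounded submartingale on
$[s,T]$, c\`adl\`ag on $[s,T)$.
\item[(iii)] $\inf J=\E V(0,x_0)$. Hence $\mu$ is optimal if and only if this
process, started from $(0,x_0)$, is a martingale on $[0,T]$.
\end{itemize}
\end{lem}

\section{A relaxed maximum principle}

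\subsection{Adjoint processes}

For $f$ Lipschitz near $x\in\R$ we use the derivative of Michel and Penot
\cite{MP},
\[
f^\diamond(x;v)=\sup_{a\in\R}\,\limsup_{\eps\downarrow0}
\frac{f(x+\eps a+\eps v)-f(x+\eps a)}{\eps}.
\]
It is the support function of the nonempty interval
$\partial f(x)=[-f^\diamond(x;-1),f^\diamond(x;1)]$, whose elements are bounded
by the local Lipschitz constant. If both one-sided derivatives exist, they are
the endpoints of $\partial f(x)$. The supremum and the limit can be taken along
rationals, so these objects are measurable in any parameters. Below they always
refer to the state variable.

\begin{definition}
An \emph{adjoint pair} for a control $\mu$ with state $x$ is a progressively
measurable solution $(p,q)$ on $[0,T)$, with $p$ c\`adl\`ag, of
\begin{equation}\label{adj}
dp_t=-\big(\phi_t(\mu_t)p_t+\psi_t(\mu_t)\cdot q_t+\ell_t\big)dt+q_tdB_t+dN_t .
\end{equation}
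Here $\ell_t\in\partial h(t,x_t,\mu_t)$ is progressively measurable, $N$ is a
local martingale orthogonal to $B$, and
$\sup_{t\le S}|p_t|+\int_0^S|q_t|^2dt\in L^{\infty-}$ for all $S<T$.
\end{definition}

Let $H(t,x,\nu,p,q)=-h(t,x,\nu)-p\,b(t,x,\nu)-q\cdot\sigma(t,x,\nu)$. Given an
adjoint pair and a real process $P$, the $\mathcal H$-function is
\[
\mathcal H_t(\nu)=H\big(t,x_t,\nu,p_t,q_t-P_t\sigma(t,x_t,\mu_t)\big)
-\tfrac12P_t|\sigma(t,x_t,\nu)|^2 ,
\]
where the square is taken after integrating against $\nu$. Put
\begin{align*}
\Delta\sigma_t(\nu)&=\sigma(t,x_t,\nu)-\sigma(t,x_t,\mu_t),\\
D_t(\nu)&=\Delta h_t(\nu)+p_t\Delta b_t(\nu)+q_t\cdot\Delta\sigma_t(\nu),
\end{align*}
with $\Delta b$ and $\Delta h$ defined like $\Delta\sigma$. The \emph{maximum
condition} $\mathcal H_t(\mu_t)=\max_\nu\mathcal H_t(\nu)$ is then equivalent to
\begin{equation}\label{max}
D_t(\nu)+\tfrac12P_t|\Delta\sigma_t(\nu)|^2\ge0
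\quad\text{for all }\nu\in\mathcal P(U).
\end{equation}
In place of terminal conditions involving $g_x$ and $g_{xx}$, we use
\[
\mathcal E^\eps_t(p,P)=\eps^{-2}\sup_{|y|\le\eps}
\Big(V(t,X_t(y))-V(t,x_t)-p_t\Phi_ty-\tfrac12P_t(\Phi_ty)^2\Big)^- ,
\]
where $y$ is restricted by $X_t(y)\in I$. Convergence of $\mathcal E^\eps$ to
zero as $\eps\downarrow0$ says that $(p,P)$ is a second order subjet of $V$
along $x$, in the corresponding mode of convergence. The terms ``a.e.'' and ``in
measure'' refer to $dt\otimes\P$.

\subsection{Conditions of first and second order}

\begin{pro}\label{first}
Assume \textnormal{(V)} or \textnormal{(L)}, and let $\mu$ be optimal. There is
an adjoint pair such that $p_t\in\partial V(t,x_t)$ a.s.\ for every $t<T$, and
such that, a.e., $D_t(\nu)\ge0$ for all $\nu$. Under \textnormal{(L)} the pair
extends to $[0,T]$ with the same integrability, and $p_T\in\partial g(x_T)$.
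\end{pro}

Let $\Gamma\subset[0,T)\times\Omega$ be the set where
$u\mapsto\sigma(t,x_t,u)$ is not constant. Under (V) it is the whole space. For
a pair as in Proposition \ref{first}, define
\begin{equation}\label{Phat}
\hat P_t=-\inf\Big\{\frac{2D_t(u)}{|\Delta\sigma_t(u)|^2}:
u\in U,\ \Delta\sigma_t(u)\ne0\Big\}
\end{equation}
on $\Gamma$, and $\hat P=0$ elsewhere. Then \eqref{max} holds with $P=\hat P$.
This is immediate for Dirac measures, and follows for all $\nu$ from Jensen's
inequality because $\hat P\le0$. On $\Gamma$, $\hat P$ is the least value for
which \eqref{max} holds. The second order information lies in the next result,
which relates $\hat P$ to the cost.

\begin{pro}\label{second}
In the setting of Proposition \ref{first}, $\mathcal E^\eps(p,\hat P)\to0$ in
measure on $\Gamma$. Under \textnormal{(V)}, for every $S<T$, the convergence
holds in $L^{5/4}([0,S]\times\Omega)$, and $\hat P\in L^2([0,S]\times\Omega)$.
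\end{pro}

\begin{pro}\label{suff}
Assume \textnormal{(V)}. Let $\mu$ be any control, $(p,q)$ an adjoint pair for
it, and $P$ a progressively measurable process such that \eqref{max} holds a.e.
Suppose that, for every $S<T$, $P\in L^2([0,S]\times\Omega)$ and
$\mathcal E^\eps(p,P)\to0$ in $L^{5/4}([0,S]\times\Omega)$. Then
\[
J(\mu)-\inf J=\E g(x_T)-\lim_{t\uparrow T}\E V(t,x_t).
\]
The right side vanishes if $g$ is lower semicontinuous in $x$.
\end{pro}

\subsection{The relaxed maximum principle}

\begin{theo}\label{main}
Assume \textnormal{(A.1)} and \textnormal{(A.2)}.

\smallskip\noindent
\textnormal{(a)} Under \textnormal{(V)}, a control $\mu$ is optimal if and only
if there are an adjoint pair $(p,q)$ and a progressively measurable $P$, with
$\E\int_0^SP_t^2dt<\infty$ for all $S<T$, such that
\begin{itemize}
\item[(i)] $\mathcal H_t(\mu_t)=\max_{\nu\in\mathcal P(U)}\mathcal H_t(\nu)$ a.e.;
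\item[(ii)] $\mathcal E^\eps(p,P)\to0$ in $L^{5/4}([0,S]\times\Omega)$ for every
$S<T$;
\item[(iii)] $\E V(t,x_t)\to\E g(x_T)$ as $t\uparrow T$.
\end{itemize}
Condition (iii) can be omitted if $g$ is lower semicontinuous in $x$. For an
optimal control one can take the pair of Proposition \ref{first} and $P=\hat P$.

\smallskip\noindent
\textnormal{(b)} Under \textnormal{(L)}, every optimal control has an adjoint
pair on $[0,T]$ with $p_T\in\partial g(x_T)$ and $D\ge0$, for which (i) holds
with $P=\hat P$ and $\mathcal E^\eps(p,\hat P)\to0$ in measure on $\Gamma$.
\end{theo}

\begin{proof}
Propositions \ref{first} and \ref{second} give (b) and the necessity of (i) and
(ii). Lemma \ref{value}(iii) gives the necessity of (iii). Proposition
\ref{suff} gives the rest.
\end{proof}

The necessary conditions also have a form that does not mention $V$. Let
$W_t(y)=J(t,X_t(y);\mu)$ be the cost of keeping the control $\mu$ after a
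displacement of the state.

\begin{cor}
Assume \textnormal{(V)} or \textnormal{(L)}, let $\mu$ be optimal, and take
$(p,q)$ from Proposition \ref{first}. As $y\to0$,
\[
y^{-2}\Big(W_t(y)-W_t(0)-p_t\Phi_ty-\tfrac12\hat P_t(\Phi_ty)^2\Big)^-\to0
\quad\text{in measure on }\Gamma .
\]
If $g$ and $h$ are $C^2$ in $x$ with bounded first and second derivatives, then
the maximum condition holds with Peng's first and second order adjoint
processes, as asserted in \cite[Theorem 4.1]{AD}.
\end{cor}

\begin{proof}
The first claim holds because $W_t(y)\ge V(t,X_t(y))$, with equality at $y=0$.
For smooth costs (L) holds and $\partial g,\partial h$ are singletons, so
$(p,q)$ is the usual adjoint. Peng's second order adjoint $P^0$ is given by
\[
\Phi_t^2P^0_t=\E\Big(\Phi_T^2g_{xx}(x_T)
+\int_t^T\Phi_s^2h_{xx}(s,x_s,\mu_s)ds\Bigm|\F_t\Big).
\]
By Taylor's formula,
$W_t(y)-W_t(0)=p_t\Phi_ty+\frac12P^0_t(\Phi_ty)^2+o(y^2)$ in $L^1(dt\otimes\P)$.
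Hence $P^0\ge\hat P$ on $\Gamma$, and \eqref{max} holds there with $P^0$. Off
$\Gamma$ it reduces to $D\ge0$.
\end{proof}

\begin{ex}
Let $d=1$, $U=[0,1]$, $x_0=0$, $b=h=0$, $\sigma=u$ and $g=1_{\{x<1\}}$. Then (V)
holds. Every state is a time-changed Brownian motion whose clock runs at most at
unit speed. So it is optimal to use $u=1$ until $x$ reaches $1$, and $u=0$
afterwards. The terminal state has an atom at the jump of $g$. Although $g_x=0$
away from the jump, before the hitting time we have
\[
p_t=V_x(t,x_t)=-\sqrt{\tfrac{2}{\pi(T-t)}}\,
\exp\Big(-\frac{(1-x_t)^2}{2(T-t)}\Big).
\]
\end{ex}

\begin{ex}
Ellipticity cannot replace (V), and H\"older continuity cannot replace (L). Let
$0<a<1$, $d=T=1$, $U=[0,1]$, $x_0=0$, $b=u$, $\sigma=1$, and
\[
h=-(1-u)^a,\qquad g(x)=2\min\big\{1,((1+B_1-x)^+)^a\big\}.
\]
With $w=\int_0^1\int_U(1-u)\mu_t(du)dt$, Jensen's inequality gives
$J(\mu)\ge\E w^a$. So $\mu\equiv\delta_1$ is optimal. But $\Delta\sigma=0$, and
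$D_t(u)=-(1-u)^a-p_t(1-u)$ is negative for $u<1$ close to $1$. No finite $p,q,P$
satisfy \eqref{max}.
\end{ex}

\subsection{Constraints}

Let $J_1,\dots,J_m$ be functionals of the same form as $J$, with data $h_i,g_i$
satisfying (A.2). Call $\mu$ \emph{feasible} if $J_i(\mu)\le0$ for all $i$.
Since the $g_i$ may contain indicators, this covers constraints on
probabilities, with no assumption on the law of $x_T$.

\begin{theo}\label{constr}
Assume \textnormal{(A.1)}, \textnormal{(A.2)} and \textnormal{(V)}, and suppose
that some control satisfies $J_i<0$ for all $i$. A feasible control $\mu$
minimizes $J$ among feasible controls if and only if there are $\lambda_i\ge0$
with $\lambda_iJ_i(\mu)=0$ such that $\mu$ satisfies the conditions of Theorem
\ref{main}\textnormal{(a)} for the costs $h+\sum_i\lambda_ih_i$ and
$g+\sum_i\lambda_ig_i$.
\end{theo}

\section{An optimal bond portfolio problem}

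The wealth equation of Section 1 is derived in \cite[Section 5]{AD}. It
corresponds to $U=[0,T^*]$, $x_0>0$, $\upsilon=\chi=0$,
$\phi_t(u)=r^0_t-v_t(u)\cdot\Theta_t$ and $\psi_t(u)=v_t(u)$, where $v_t(0)=0$.

Suppose that $v$ is bounded and that $\max_u|v_t(u)|\ge c_0$ for a constant
$c_0>0$. Suppose also that $|r^0_t|+|\Theta_t|\le K(1+|Z_t|)$ for a Gaussian
factor process
\[
dZ_t=(a_t+A_tZ_t)dt+C_tdB_t ,
\]
with $Z_0$ constant and $a,A,C$ bounded and deterministic. Then (A.1) holds,
because $\sup_t|Z_t|$ has Gaussian tails. By It\^o's formula, the homogeneous
case of (V) holds with $\Lambda=K'(1+|Z|^2)^{1/2}$ for large $K'$.

\subsection{Shortfall criteria}

Let $h=0$, and let the liability $\kappa$ be any $\F_T$-measurable random
variable. Theorem \ref{main}(a), with $g=1_{\{x<\kappa\}}$, characterizes the
portfolios that minimize $\P(x_T<\kappa)$. Theorem \ref{constr} covers the
minimization of $\E g_0(x_T)$, for bounded measurable $g_0$, under a strictly
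feasible constraint $\P(x_T<\kappa)\le\alpha$. It leads to the cost
$g=g_0+\lambda(1_{\{x<\kappa\}}-\alpha)$. In both problems the adjoint equation
is
\[
dp_t=-\big((r^0_t-v_t(\mu_t)\cdot\Theta_t)p_t+v_t(\mu_t)\cdot q_t\big)dt
+q_tdB_t+dN_t ,
\]
and $D_t(\nu)=x_t(q_t-p_t\Theta_t)\cdot(v_t(\nu)-v_t(\mu_t))$.

\subsection{Ho--Lee and Hull--White}

Here $d=1$, and $v(u)=-\sigma u$ or $v(u)=\sigma(e^{-cu}-1)/c$ with constants
$\sigma,c>0$. The assumptions above hold with $Z=(r^0,\Theta)$ if the initial
forward curve is $C^1$ and $\Theta$ is an Ornstein--Uhlenbeck process driven by
$B$ and started from a constant. Since $v$ is strictly decreasing, $D\ge0$ means
that
\[
\mu_t=\delta_{T^*}\ \text{ if }q_t>p_t\Theta_t,\qquad
\mu_t=\delta_0\ \text{ if }q_t<p_t\Theta_t ,
\]
and \eqref{Phat} then becomes
\[
\hat P_t=-\frac{2\,|q_t-p_t\Theta_t|}{x_t\,|v(T^*)|}.
\]
Thus, for bounded lower semicontinuous $g$, a portfolio is optimal if and only
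if it obeys this rule for some adjoint pair such that $(p,\hat P)$ satisfies
condition (ii) of Theorem \ref{main}.

\section{Proofs and technical results}

The letter $K$ stands for deterministic constants, which may depend on a fixed
time $S$. Let $U_0$ be a dense sequence in $U$. We use standard semimartingale
theory as in \cite{Pr}. Decompositions and integrals that depend on a parameter
are taken in jointly measurable versions \cite{SY}.

\begin{proof}[Proof of Lemma \ref{couple}]
By (V) we can let $u_s$ be the first element of $U_0$ with
\[
|\sigma(s,x_s,u_s)-\sigma(s,x_s,\mu_s)|\ge\rho(x_s)/(3\Lambda_s).
\]
Run $x'$ with $\delta_{u_s}$, and put
\[
Y=|x'-x|,\qquad Q=24\Lambda_t(1+|\xi|)/\rho(\xi),\qquad a=1/(4Q^3).
\]
Let $\tau$ be the first time $s\ge t$ at which one of the following occurs:
\[
Y_s=0,\quad Y_s\ge a,\quad |x_s-\xi|\ge\rho(\xi)/2,\quad
\Lambda_s\ge2\Lambda_t,\quad s=T .
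\]
After $\tau$ use $\mu$. On $\{Y_t\ge a\}$ we have $\tau=t$ and $1\le4Q^3Y_t$,
which gives the claim. So assume $Y_t<a$.

Before $\tau$, the drift and diffusion coefficients of $x$ and $x'$ are bounded
by $Q/2$, and $\rho(x_s)\ge\rho(\xi)/2$. The diffusion coefficient of $x'-x$
therefore has norm at least
\[
\frac{\rho(\xi)}{12\Lambda_t}-2\Lambda_ta\ge\frac2Q-Qa\ge\frac1Q .
\]
The sign of $x'-x$ is constant before $\tau$. By It\^o's formula the drift of
$Y(2a-Y)$ is at most $2aQ-Q^{-2}=-1/(2Q^2)$. Consequently
\[
a^2\,\P(Y_\tau=a\mid\F_t)+\frac{1}{2Q^2}\E(\tau-t\mid\F_t)\le2aY_t .
\]
This gives $\P(Y_\tau=a\mid\F_t)\le8Q^3Y_t$ and $\E(\tau-t\mid\F_t)\le Y_t/Q$.
In particular $\P(\tau=T\mid\F_t)\le Y_t/(T-t)$. Moreover,
\begin{align*}
\E(|x_\tau-\xi|^2\mid\F_t)&\le KQ^2\,\E(\tau-t\mid\F_t),\\
\E(|\Lambda_\tau/\Lambda_t-1|^2\mid\F_t)&\le K\,\E(\tau-t\mid\F_t).
\end{align*}
Since $1/\rho(\xi)\le Q$, Chebyshev's inequality bounds the conditional
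probabilities of the two remaining ways of failing by $KQ^3Y_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{value}]
Write $\mathcal V(t,\xi)$ for the essential infimum. It is bounded. We first
show that
\begin{equation}\label{lip2}
|\mathcal V(t,\xi)-\mathcal V(t,\xi')|\le L_tn(\xi)|\xi-\xi'|\quad\text{a.s.}
\end{equation}
Under (L), use the same control from both points. The Cauchy--Schwarz inequality
gives \eqref{lip2} with
$L_t=K\E(\exp(2\int_0^T\phi^*_sds)\mid\F_t)^{1/2}$.

Under (V), the two realized costs in Lemma \ref{couple} differ by at most
$K(\tau-t+1_{\{x'_\tau\ne x_\tau\}})$. This bounds
$\mathcal V(t,\xi')-\mathcal V(t,\xi)$ as required, with
$L_t=K\Lambda_t^3/(T-t)$. For the opposite bound, exchange $\xi$ and $\xi'$. If
$|\xi-\xi'|\le\rho(\xi)/2$, then $n(\xi')\le27n(\xi)$. Otherwise
$n(\xi)|\xi-\xi'|\ge1/2$, and boundedness of $\mathcal V$ suffices.

The rest follows the martingale approach of El Karoui \cite{EK}. Controls can be
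pasted on $\F_t$-sets, so $\mathcal V(t,\xi)$ is a decreasing limit of costs
$J(t,\xi;\mu^j)$. Hence $\E\mathcal V(t,\xi)=\inf_\mu\E J(t,\xi;\mu)$, and by
concatenation $\mathcal V(t,x_t)+\int^t h$ is a submartingale along every state.
It follows that, given $(s,\xi)$ and $\eps>0$, there is a control $\nu$ whose
state $x'$ from $(s,\xi)$ satisfies
\begin{equation}\label{dp}
\E\Big(\mathcal V(t,x'_t)+\int_s^th(r,x'_r,\nu_r)dr\Big)
\le\E\mathcal V(s,\xi)+\eps,\qquad s\le t\le T .
\end{equation}
Take $\xi=x_s$ with $s<T$. By \eqref{lip2} and bounded convergence,
$\E|\mathcal V(t,x'_t)-\mathcal V(t,x_t)|\to0$ as $t\downarrow s$. So each of
our submartingales has right-continuous expectation, and hence a c\`adl\`ag
version, on $[0,T)$.

Fix one control, and take such versions of $\mathcal V(t,X_t(y))$ for rational
$y$ with $x_0+y\in I$. By right continuity, \eqref{lip2} holds between them for
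all $t<T$ outside one null set. Extension by continuity in $y$ defines $V$ and
gives \eqref{lip}. By \eqref{lip2}, $V(t,\xi)=\mathcal V(t,\xi)$ a.s. By
\eqref{lip}, $V$ is c\`adl\`ag along every continuous path in $I$. This proves
(i)--(iii).
\end{proof}

The next three proofs use the coordinates $X_t(y)=x_t+\Phi_ty$ of the given
control $\mu$. For a second control $\nu$ put
\begin{align*}
\gamma_t(y)&=\Phi_t^{-1}\big(\sigma(t,X_t(y),\nu_t)-\sigma(t,X_t(y),\mu_t)\big),\\
\beta_t(y)&=\Phi_t^{-1}\big(b(t,X_t(y),\nu_t)-b(t,X_t(y),\mu_t)\big)
-\psi_t(\mu_t)\cdot\gamma_t(y),\\
c_t(y)&=h(t,X_t(y),\nu_t)-h(t,X_t(y),\mu_t).
\end{align*}
Both $\beta$ and $\gamma$ are affine in $y$. By It\^o's formula, $X_t(Y_t)$ is a
state for $\nu$ exactly when
\begin{equation}\label{Y}
dY_t=\beta_t(Y_t)dt+\gamma_t(Y_t)dB_t .
\end{equation}
Put $\tilde p=\Phi p$ and $\tilde q=\Phi(q+\psi(\mu)p)$. Equation \eqref{adj}
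says that $\tilde p_t+\int_0^t\Phi_s\ell_sds$ is a martingale whose covariation
with $B$ is $\int_0^t\tilde q_sds$. Also
\begin{equation}\label{D}
D_t(\nu_t)=c_t(0)+\tilde p_t\beta_t(0)+\tilde q_t\cdot\gamma_t(0).
\end{equation}

\begin{proof}[Proof of Proposition \ref{first}]
We perturb the state as well as the control, adapting a device of \cite{CV}. Fix
$0\le t_1<\dots<t_m<S<T$; under (L) we also allow $S=T$. Let $\nu$ be a control,
and let $\alpha_i$ be bounded and $\F_{t_i}$-measurable. Let $x^\eps$ start from
$x^\eps_{0-}=x_0$, follow $\mu^\eps=\mu+\eps(\nu-\mu)$, and jump by
$-\eps\alpha_i$ at $t_i$. A jump is omitted if it would leave $I$.

By variation of constants, $\sup_t|(x_t^\eps-x_t)/\eps-y_t|\to0$ in every $L^k$,
where
\[
y_t=\Phi_t\Big(\int_0^t\beta_s(0)ds+\int_0^t\gamma_s(0)dB_s
-\sum_{t_i\le t}\alpha_i/\Phi_{t_i}\Big).
\]
Apply Lemma \ref{value}(ii) between the jumps, and Lemma \ref{value}(iii) to
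$\mu$. This gives
\begin{align*}
0\le\E\Big(&V(S,x^\eps_S)-V(S,x_S)
+\sum_i\big[V(t_i,x^\eps_{t_i-})-V(t_i,x^\eps_{t_i})\big]\\
&+\int_0^S\big[h(t,x^\eps_t,\mu^\eps_t)-h(t,x_t,\mu_t)\big]dt\Big).
\end{align*}
Divide by $\eps$. The quotients are bounded in $L^2$, by \eqref{lip} applied at
the points $x_{t_i}$ and $x_S$. Fatou's lemma along an a.s.\ convergent sequence
yields
\begin{align*}
0\le\E\Big(&V^\diamond(S,x_S;y_S)+\sum_iV^\diamond(t_i,x_{t_i};\alpha_i)\\
&+\int_0^S\big[h^\diamond(t,x_t,\mu_t;y_t)+\Delta h_t(\nu_t)\big]dt\Big).
\end{align*}

Let $\mathcal C_t$ be the set of $\F_t$-measurable selections of
$\partial V(t,x_t)$, and $\mathcal C$ the set of progressively measurable
selections of $\partial h(t,x_t,\mu_t)$. These sets are nonempty, convex and
weakly compact in $L^2$. The last expectation is the maximum of
\begin{equation}\label{mm}
\E\Big(\xi y_S+\sum_i\xi_i\alpha_i
+\int_0^S\big[\ell_ty_t+\Delta h_t(\nu_t)\big]dt\Big)
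\end{equation}
over $\xi\in\mathcal C_S$, $\xi_i\in\mathcal C_{t_i}$ and $\ell\in\mathcal C$.
By the minimax theorem \cite{Fan}, $\inf\max=\max\inf$ for a biaffine function
on a product of convex sets, provided the maximizing variable ranges over a
compact set on which the function is continuous. So one choice of
$(\xi,\xi_i,\ell)$ makes \eqref{mm} nonnegative for all $(\nu,\alpha)$.

Define $\tilde p_t=\E(\Phi_S\xi+\int_t^S\Phi_s\ell_sds\mid\F_t)$, and define
$\tilde q$ by the Kunita--Watanabe decomposition. The corresponding $(p,q)$
solves \eqref{adj} on $[0,S]$. It has the required moments by the Doob and
Burkholder--Davis--Gundy inequalities. Integration by parts and \eqref{D} turn
\eqref{mm} into
\[
\E\Big(\int_0^SD_t(\nu_t)dt+\sum_i(\xi_i-p_{t_i})\alpha_i\Big)\ge0 .
\]
Taking $\nu=\mu$ gives $p_{t_i}=\xi_i\in\mathcal C_{t_i}$. Next take $\alpha=0$,
with $\nu=\delta_u$ on $\{D(u)<0\}$ and $\nu=\mu$ elsewhere, for each $u\in U_0$.
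This gives $D\ge0$ a.e.\ on $[0,S]$.

To pass to all times, consider points $((p_t),\ell)$ of the compact space
$\prod_t\mathcal C_t\times\mathcal C$. For each $t<S$, impose the condition
\[
\Phi_tp_t=\E\Big(\Phi_Sp_S+\int_t^S\Phi_s\ell_sds\Bigm|\F_t\Big).
\]
For each $S$, impose that \eqref{mm}, with $\xi=p_S$ and $\alpha=0$, is
nonnegative for all $\nu$. These conditions are weakly closed. Any finite number
of them can be met: apply the construction above with the largest $S$ involved,
and with all other times involved among the $t_i$. Hence some point satisfies
all of them. A c\`adl\`ag version of its $p$ gives the required pair.
\end{proof}

\begin{proof}[Proof of Proposition \ref{second}]
Fix $S<T$ and work on $[0,S]$. Let $y_0=1$, or $y_0=x_0/2$ in the homogeneous
case. It suffices to consider $\eps=2^{-j}\le y_0$, since
$\eps^2\mathcal E^\eps$ increases with $\eps$. For $|y|\le y_0$ put
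\[
R_t(y)=V(t,X_t(y))-V(t,x_t).
\]
By \eqref{lip}, $R_t$ and $h(t,X_t(\cdot),\mu_t)$ are Lipschitz on $[-y_0,y_0]$
with a constant $C\in L^{\infty-}$ independent of $t$. In particular
$|\tilde p|\le C$ a.e.

\medskip\noindent\emph{Step 1: estimates along nearby trajectories.}
Since $\mu$ is optimal, Lemma \ref{value} shows that
\[
R_t(y)+\int_0^t\big[h(s,X_s(y),\mu_s)-h(s,x_s,\mu_s)\big]ds
\]
is a submartingale. It is bounded by $(1+T)C|y|$. Write its Doob--Meyer
decomposition as $R_0(y)+A_t(y)+M_t(y)$, and let
$d\langle M(y),B\rangle_t=z_t(y)dt$. The $L^2$ estimate for this decomposition
gives
\begin{equation}\label{energy}
\E A_S(y)^2+\E M_S(y)^2+\E\int_0^S|z_t(y)|^2dt\le Ky^2 .
\end{equation}
Let $a^\eps_t\ge0$ be the a.e.\ time derivative of the increasing process
$\int_{-\eps}^\eps A_t(y)dy$, and let $\zeta^\eps_t=\int_{-\eps}^\eps|z_t(y)|dy$.
With norms taken on $[0,S]\times\Omega$,
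\begin{equation}\label{az}
\|a^\eps\|_1+\|\zeta^\eps\|_2\le K\eps^2 .
\end{equation}
Summing over dyadic $\eps$ shows that $(a^\eps+\zeta^\eps)/\eps\to0$ a.e.

\medskip\noindent\emph{Step 2: a differential inequality in $y$.}
Fix $u\in U_0$ and take $\nu\equiv\delta_u$ in $\beta,\gamma,c$. Primes denote
derivatives in $y$. We claim that, a.e., for all dyadic $\eps$ and all
$0\le m\in C_c^\infty(-\eps,\eps)$,
\begin{equation}\label{weak}
\int\Big[R\big(\tfrac12(|\gamma|^2m)''-(\beta m)'\big)-z\cdot(\gamma m)'+cm\Big]dy
\ge-\|m\|_\infty a^\eps .
\end{equation}
We move the test function with the flow, as in proofs of the It\^o--Wentzell
formula for distributions \cite{Kr}. Let $Y_t(a)$ solve \eqref{Y} with
$Y_s(a)=a$. This is an increasing affine function of $a$. Let $m_t(y)dy$ be the
image of $m(a)da$ under it. It\^o's formula gives
\[
dm_t=\big(\tfrac12(|\gamma|^2m_t)''-(\beta m_t)'\big)dt-(\gamma m_t)'dB_t .
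\]
Let $\tau$ be the first time at which the support of $m_t$ reaches $\pm\eps$,
capped at $S$. Average the submartingales along the states $X_t(Y_t(a))$ against
$m(a)da$, after subtracting the martingale along $x$. We find that
\[
\int R_tm_t\,dy+\int_s^t\!\!\int\big[h(r,X_r(y),u)-h(r,x_r,\mu_r)\big]m_r\,dy\,dr ,
\]
stopped at $\tau$, is a submartingale.

Apply the product rule to $R_t(y)m_t(y)$ and integrate in $y$. The stochastic
Fubini theorem applies by \eqref{energy}, after a localization that bounds
$\|m_t\|_{C^2}$ and the time integrals of the coefficients of $\beta$ and
$|\gamma|^2$ in absolute value. The predictable finite variation part is
\[
G_t(m_t)\,dt+\int m_t(y)\,dA_t(y)\,dy ,
\]
where $G_t(m)$ denotes the left side of \eqref{weak}. This measure is
nonnegative, and its second term is at most
$\|m_t\|_\infty\,d\int_{-\eps}^\eps A_t(y)dy$. Taking Lebesgue densities gives
$G_t(m_t)\ge-\|m_t\|_\infty a^\eps_t$ for a.e.\ $t\in(s,\tau)$.

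Choose one null set for all $u$ and $\eps$, all rational $s$, and a countable
$C^2$-dense family of functions $m$. For fixed $t$, let $s\uparrow t$. The flow
on $[s,t]$ tends to the identity, so eventually $\tau>t$, and $m_t\to m$ in
$C^2$. This proves \eqref{weak}.

\medskip\noindent\emph{Step 3: the difference quotients are almost monotone.}
Work at a point of $\Gamma^u=\{\Delta\sigma(u)\ne0\}$ outside the null sets. Let
$\Xi$ denote a sufficiently large constant times a sufficiently large power of
\[
2+C+\Phi+\Phi^{-1}+|x|+\upsilon^*+\phi^*+\chi^*+\psi^*+|\Delta\sigma(u)|^{-1}.
\]
If $\eps\le1/\Xi$, then $|\gamma|\ge|\gamma(0)|/2$ on $[-\eps,\eps]$. On this
interval $\beta/|\gamma|^2$, $\gamma/|\gamma|^2$ and $c/|\gamma|^2$ are bounded
and Lipschitz with constant $\Xi$. Call their values at zero $\theta$, $\eta$
and $\kappa$.

For $y\ne0$ let $f_y(v)=\operatorname{sgn}(y)(1-v/y)$ for $v$ between $0$ and
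$y$, and $f_y(v)=0$ otherwise. For nonzero $y_1<y_2$ in $(-\eps,\eps)$, the
function $f=f_{y_2}-f_{y_1}$ extends continuously across zero to a tent
function. It satisfies $0\le f\le1$ and $|vf'(v)|\le1$. Since $R(0)=0$,
\[
\int R\,df'=\frac{R(y_2)}{y_2}-\frac{R(y_1)}{y_1},\qquad
\int f\,dv=\frac{y_2-y_1}2 .
\]
For integrable $\Psi$ we also have
\[
-\int\Psi f'\,dv=\frac1{y_2}\int_0^{y_2}\Psi\,dv-\frac1{y_1}\int_0^{y_1}\Psi\,dv .
\]
Insert $m=f/|\gamma|^2$ in \eqref{weak}. This is justified by mollifying $f$,
because $R$ is continuous and $z$ is integrable. Then replace the three
quotients by $\theta,\eta,\kappa$. As $f+|vf'|\le2$ and $|R(v)|\le C|v|$, this
costs at most $\Xi(\eps^2+\zeta^\eps)$. We obtain
\begin{equation}\label{mono}
F(y_2)\ge F(y_1)-e_\eps,\qquad e_\eps=\Xi(\eps^2+a^\eps+\zeta^\eps),
\end{equation}
where
\[
F(y)=\frac{R(y)}y+\frac2y\int_0^y(\theta R+\eta\cdot z)\,dv+\kappa y .
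\]

By Step 1, $e_\eps/\eps\to0$, and $F(y)-R(y)/y\to0$ as $y\to0$. It follows from
\eqref{mono} that $R$ has one-sided derivatives $R'_-\le R'_+$ at zero.
Proposition \ref{first} then gives $R'_-\le\tilde p\le R'_+$ a.e.\ on $\Gamma^u$.
Let $y_1\downarrow0$, or $y_2\uparrow0$, in \eqref{mono}. For $|y|\le\eps$ this
yields
\begin{equation}\label{low}
R(y)-\tilde py\ge-2\int_0^y(\theta R+\eta\cdot z)\,dv-\kappa y^2-|y|e_\eps .
\end{equation}

\medskip\noindent\emph{Step 4: the second order term.}
Put $P^u=-2D(u)/|\Delta\sigma(u)|^2\le0$, $\bar R(y)=R(y)-\tilde py$ and
$\bar z(y)=z(y)-\tilde qy$. By \eqref{D},
$\theta\tilde p+\eta\cdot\tilde q+\kappa=-\frac12\Phi^2P^u$. Thus \eqref{low}
reads
\begin{equation}\label{low2}
\bar R(y)-\tfrac12P^u\Phi^2y^2\ge
-2\int_0^y(\theta\bar R+\eta\cdot\bar z)\,dv-|y|e_\eps .
\end{equation}
We treat $y>0$; the other side is symmetric. Where $R'_+>\tilde p$, the left
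side of \eqref{low2} is nonnegative for all small $y>0$. It remains to consider
$Z=\Gamma^u\cap\{R'_+=\tilde p\}$.

The process $O^y=\bar R(y)/y$ is a semimartingale. By \eqref{energy}, its
martingale part and the total variation of its drift are bounded in $L^2$,
uniformly in $y$. By the Meyer--Tanaka formula its expected local time is at
most $K$ at every level. Its continuous quadratic variation dominates
$|\bar z(y)/y|^2dt$. The occupation formula therefore gives, for $\delta>0$,
\[
\E\int_0^S1_{\{|O^y_t|\le\delta\}}|\bar z_t(y)/y|^2dt\le K\delta .
\]
Since $\bar z(y)/y$ is bounded in $L^2$, the Cauchy--Schwarz inequality yields
\[
\|1_Z\,\bar z(y)/y\|_1\le K\sqrt\delta
+K\big[(dt\otimes\P)(Z\cap\{|O^y|>\delta\})\big]^{1/2}.
\]
On $Z$ we have $O^y\to0$ as $y\downarrow0$. So the left side tends to zero, and
$\eps^{-2}\int_0^\eps(|\bar R|+|\bar z|)dv\to0$ in measure on $Z$. By
\eqref{low2}, $\mathcal E^\eps(p,P^u)\to0$ in measure on $\Gamma^u$.

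For $\delta>0$, the countably many sets $\Gamma^u\cap\{\hat P\le P^u+\delta\}$,
$u\in U_0$, cover $\Gamma$. On each of them
$\mathcal E^\eps(p,\hat P)\le\mathcal E^\eps(p,P^u)+\delta\Phi^2/2$. This proves
convergence in measure on $\Gamma$.

\medskip\noindent\emph{Step 5: integrability under \textnormal{(V)}.}
At each point choose $u\in U_0$ with $|\Delta\sigma(u)|\ge\rho(x)/(3\Lambda)$.
Then $\Xi$ can be replaced by a single variable in $L^{\infty-}$, independent of
$t\le S$. We have $|\hat P|\le|P^u|\le\Xi(1+|p|+|q|)$, so $\hat P\in L^2$.

Write $\mathcal E^\eps=\mathcal E^\eps(p,\hat P)$. Since $\hat P\le0$, we always
have $\mathcal E^\eps\le\Xi/\eps$. When $\eps\le1/\Xi$, \eqref{low} also gives
$\mathcal E^\eps\le\Xi(1+\zeta^\eps/\eps^2+a^\eps/\eps)$. Separating the cases
$\Xi\le\eps^{-1/3}$ and $\Xi>\eps^{-1/3}$, we get
\[
\mathcal E^\eps\le\Xi(1+\zeta^\eps/\eps^2)+\eps^{-4/3}(a^\eps\wedge1)+\Xi^4 .
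\]
The power $3/2$ of the middle term is at most $a^\eps/\eps^2$. By \eqref{az},
$\mathcal E^\eps$ is bounded in $L^{3/2}$. It tends to zero in measure, and
hence in $L^{5/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{suff}]
The function $j(t)=\E\big(V(t,x_t)+\int_0^th(r,x_r,\mu_r)dr\big)$ is
nondecreasing and right-continuous on $[0,T)$, and $j(0)=\inf J$. We show that
it is constant there. In this proof, norms of random variables are taken on
$\Omega$.

Fix $S<T$, and let $0\le s<t=s+\delta\le S$. Choose $\nu$ and $x'$ from
\eqref{dp}, with $\xi=x_s$ and $\eps=\delta^2$. Then $Y=(x'-x)/\Phi$ solves
\eqref{Y} with $Y_s=0$. By (V), the variables $\beta_r(Y_r)$, $\gamma_r(Y_r)$
and the coefficients of the affine functions $\beta_r,\gamma_r$ are bounded in
every $L^k$, uniformly in $r,s,\nu$. Hence $\|Y_r\|_k\le K_k\sqrt\delta$ on
$[s,t]$.

Put $\tilde P=\Phi^2P\in L^{3/2}([0,S]\times\Omega)$, and define the remainder
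$\mathcal R$ by
\[
V(t,x'_t)-V(t,x_t)=\tilde p_tY_t+\tfrac12\tilde P_tY_t^2+\mathcal R .
\]
Integration by parts, \eqref{D} and the Lipschitz property of $h$ give
\begin{align*}
&\E\Big(\tilde p_tY_t+\int_s^t\big[h(r,x'_r,\nu_r)-h(r,x_r,\mu_r)\big]dr\Big)\\
&\qquad\ge\E\int_s^tD_r(\nu_r)dr-K\sqrt\delta\int_s^t(1+\|\tilde q_r\|_2)dr .
\end{align*}
By \eqref{max}, $D_r(\nu_r)\ge-\frac12\tilde P_r|\gamma_r(0)|^2$. Combining this
with \eqref{dp}, we obtain
\begin{equation}\label{inc}
\begin{split}
j(t)-j(s)\le{}&\delta^2+K\sqrt\delta\int_s^t(1+\|\tilde q_r\|_2)dr\\
&+\tfrac12\E\Big(\int_s^t\tilde P_r|\gamma_r(0)|^2dr-\tilde P_tY_t^2\Big)
+\E\mathcal R^-
\end{split}
\end{equation}
for a.e.\ $s$. We bound each term by a quantity that does not depend on $\nu$
and whose integral over $s\in[0,S-\delta]$ is $o(\delta)$. The first two terms
already have this property.

In the third term, replace $\tilde P_r$ and $\tilde P_t$ by $\tilde P_s$. By
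It\^o's formula,
\begin{align*}
&\E\,\tilde P_s\Big(Y_t^2-\int_s^t|\gamma_r(0)|^2dr\Big)\\
&\qquad=\E\,\tilde P_s\int_s^t
\big(2Y_r\beta_r(Y_r)+|\gamma_r(Y_r)|^2-|\gamma_r(0)|^2\big)dr .
\end{align*}
By H\"older's inequality the third term is thus at most
\[
K\int_s^t\|\tilde P_r-\tilde P_s\|_{3/2}\,dr
+K\delta\|\tilde P_t-\tilde P_s\|_{3/2}+K\delta^{3/2}\|\tilde P_s\|_{3/2}.
\]
Its integral is $o(\delta)$, because time translations are continuous in
$L^{3/2}$.

For the last term, let $E_0=\{|Y_t|\le\sqrt\delta\}$ and
$E_i=\{2^{i-1}\sqrt\delta<|Y_t|\le2^i\sqrt\delta\}$ for $i\ge1$. On $E_i$ we have
$\mathcal R^-\le4^i\delta\,\mathcal E_t^{2^i\sqrt\delta}$, and the moment bounds
give $\P(E_i)^{1/5}\le K8^{-i}$. Hence
\[
\E\mathcal R^-\le K\delta\sum_{i\ge0}2^{-i}
\big\|\mathcal E_t^{2^i\sqrt\delta}\big\|_{5/4}.
\]
The norm of $\mathcal E^\eps$ in $L^{5/4}([0,S]\times\Omega)$ tends to zero with
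$\eps$. It is also bounded over all $\eps>0$, since \eqref{lip} gives
$\mathcal E^\eps\le\eps^{-1}\Phi(Ln(x)+|p|)+|\tilde P|$. By dominated
convergence in $i$, the integral of this bound is $o(\delta)$ as well.

Integrate \eqref{inc}, divide by $\delta$ and let $\delta\downarrow0$. This
gives $j(S-)\le j(0)$. So $j=\inf J$ on $[0,T)$, and the stated identity
follows.

Finally, let $g$ be lower semicontinuous. For $s<T$ let $x^s$ be the state given
by \eqref{dp} with $\xi=x_s$ and $\eps=T-s$. Then
$\E V(s,x_s)\ge\E g(x^s_T)-K(T-s)$, and $x^s_T\to x_T$ in probability as
$s\uparrow T$. Fatou's lemma gives $\lim_s\E V(s,x_s)\ge\E g(x_T)$. Since
$J(\mu)\ge\inf J$, equality holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{constr}]
If such $\lambda_i$ exist, then $\mu$ minimizes $J+\sum_i\lambda_iJ_i$ by Theorem
\ref{main}. Hence it minimizes $J$ among feasible controls.

For the converse we show that the set of vectors $(J,J_1,\dots,J_m)$ attained by
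controls has convex closure. A convexity property of this kind is used by
Pfeiffer \cite{Pf}; here Lemma \ref{couple} makes it available for measurable
costs.

Let $\mu^1,\mu^2$ be controls with states $x^1,x^2$ and realized cost vectors
$C^1,C^2$, and let $0<w<1$. For small $\delta$ choose $E_\delta\in\sigma(B_\delta)$
with probability $w$. Use $\mu^1$ up to time $\delta$, and continue with it on
$E_\delta$. Off $E_\delta$, use the control of Lemma \ref{couple} that steers
from $x^1_\delta$ onto $x^2$. The realized cost vector differs in $L^1$ from
$1_{E_\delta}C^1+1_{E_\delta^c}C^2$ by at most
\[
K\delta+K\,\E\min\big\{1,\Lambda_\delta^3\,n(x^2_\delta)|x^1_\delta-x^2_\delta|\big\},
\]
which tends to zero with $\delta$. Moreover, $E_\delta$ is independent of $\F_0$,
and $\E(C^k\mid\F_\delta)\to\E(C^k\mid\F_0)$ in $L^1$. So the expected cost
vector tends to $w\E C^1+(1-w)\E C^2$, which proves the convexity.

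Let $\mu$ solve the constrained problem. The attained set, and hence its
closure, misses the open convex set $\{a_0<J(\mu),\ a_1<0,\dots,a_m<0\}$.
Separation gives $\lambda_0,\dots,\lambda_m\ge0$, not all zero, with
\[
\lambda_0J(\nu)+\sum_{i\ge1}\lambda_iJ_i(\nu)\ge\lambda_0J(\mu)
\quad\text{for all controls }\nu .
\]
Strict feasibility forces $\lambda_0>0$, so we may take $\lambda_0=1$. The choice
$\nu=\mu$ gives $\lambda_iJ_i(\mu)=0$ for each $i$. Thus $\mu$ minimizes
$J+\sum_i\lambda_iJ_i$, and Theorem \ref{main}(a) applies.
\end{proof}

\end{document}
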